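# Dynamic precision direct search can accumulate everywhere: a sharp threshold for bounded incumbents

Claude

*Autonomous unpublished manuscript*

**Abstract:** The DpMads framework of Alarie, Audet, Bouchet and Le Digabel minimises a blackbox with Gaussian noise whose precision may go down as well as up. Its analysis (arXiv version) states that bounded level sets keep the incumbents bounded under every admissible precision rule. This work disproves that statement and determines how much precision restores it. Let the objective be locally Lipschitz with bounded level sets, let the search step only re-estimate cached points, and let a nonincreasing sequence $\bar\sigma_k$ cap the standard deviation at iteration $k$. If $\bar\sigma_k=O(1/\sqrt{\log k})$, every instance is almost surely bounded. For any other cap there is a purpose-built instance, the same for all objectives, for which almost surely every point of $\mathbb R^n$ is a refined point. This instance polls along the axes and re-estimates the whole cache. It requires an explicit inequality on the parameters, which the values displayed in the original paper satisfy for all $n\ge2$. Under that inequality, the same threshold decides whether the framework contains a global optimization method.

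**Keywords:** derivative-free, blackbox, noisy, adaptive precision, direct search, counterexample.

## 1 Introduction

The problem under study is

$$\min_{x\in\mathbb R^n} f(x),\tag{1}$$

where $f$ is locally Lipschitz and has bounded level sets. An evaluation returns $f(x)$ plus an independent $\mathcal N(0,\sigma^2)$ error. The algorithm chooses $\sigma$ and pays $1/\sigma^2$ Monte-Carlo draws.

Without noise, a descent method such as Mads [4] never leaves its initial level set. With noise, a poor point may look good, and boundedness of the iterates needs an argument. Earlier work approaches such errors in three ways.

The first is to tie the precision to the step size, as in StoMADS [5] and in the method of Rinaldi, Vicente and Zeffiro [13]. The stationarity results of these works assume bounded iterates or the existence of accumulation points.

The second is to prescribe sample sizes which grow with the iteration count, so that the Borel–Cantelli lemma rules out large errors. This argument is classical in random search (Devroye [7], Homem-de-Mello [10]).

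The third is that of Alarie, Audet, Bouchet and Le Digabel [1]. Their DpMads framework must raise the precision when a comparison is undecided, and is otherwise free. Theorem 3.7 of [1] asserts that the incumbents are then almost surely bounded, and Theorems 3.8 and 3.9 build on it. These numbers refer to the arXiv version; the journal version has not been compared with it.

This work shows that the third approach needs the second. Suppose that the standard deviation is at most $\bar\sigma_k$ at iteration $k$, with $\bar\sigma_k$ nonincreasing, and set

$$\gamma=\limsup_{k\to\infty}\ \bar\sigma_k\sqrt{2\log k}.$$

If $\gamma<\infty$, all instances whose search only re-estimates cached points are bounded (Theorem 8). This is the classical argument. The main result is the converse, proved under the parameter inequality (3). If $\gamma=\infty$, one admissible instance has all of $\mathbb R^n$ as its set of refined points, almost surely, for every objective and every starting point (Theorem 9). The setting of [1] is that of a constant cap, so $\gamma=\infty$.

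Known non-convergence results for direct search include deterministic examples on specific objectives [2, 3] and the theory of Huang and Zhang [11], in which the step size collapses. The failure exhibited here is the opposite one, since the frame keeps growing back. Viewing the logarithm of the step size as a biased random walk follows [8, 11]. The idea that evaluation noise acts as a temperature appears in [6] and recently in [12], and the threshold resembles Hajek's logarithmic cooling condition [9]. Those works do not cover a method which caches its estimates on a mesh. There, a bounded region holds finitely many points of a given mesh, and a point already estimated precisely cannot supply new large errors. Most of the construction serves to overcome this obstacle.

Section 2 recalls the framework and defines the instance. Section 3 contains the analysis, and Section 4 discusses its scope.

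## 2 The framework and a precision-relaxing instance

### 2.1 Notations and algorithmic framework

Throughout, $m=2n$, distances use the sup norm unless stated otherwise, and $\Phi$ is the standard normal distribution function. The thresholds satisfy $0<\beta_\ell<1/2<\beta_u<1$. Put $z_\ell=-\Phi^{-1}(\beta_\ell)$ and $z_u=\Phi^{-1}(\beta_u)$.

The *cache* is the set of evaluated points. The estimate $f^k(x)$ is the inverse-variance weighted mean of the observations at $x$, and $\sigma^k(x)^{-2}$ is the sum of their inverse variances, called the number of *draws* at $x$. The *error* at $x$ is $f^k(x)-f(x)$.

The frame size is $\delta_p^k=2^{-j^k}$, where the integer $j^k$ is the *level* and $j^1=0$. The mesh size is $\delta_m^k=\min(\delta_p^k,(\delta_p^k)^2)$. A precision index $r^k$ sets the standard deviation $\sigma^k=\rho(r^k)$. The function $\rho$ decreases from $\sigma_{max}$ to $0$, and $\rho(r)=\frac12\sigma_{max}10^{-(r-r_0)\theta}$ for $r\ge r_0$. Iteration $k$ of [1, Algorithm 2] is the following.

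1. **Search.** Some cached points receive one more observation, with standard deviation $\rho(r^k-r_s)$. The *centre* $x_s^k$ is then the cached point of lowest estimate. At $k=1$ it is the starting point $x_*^0$.
2. **Poll.** The *candidates* are the points $x_s^k+d$, where $d$ runs over a positive basis contained in $\delta_m^k\mathbb Z^n$, with $\|d\|\le\delta_p^k$. The centre and the candidates are evaluated, if needed, so that their standard deviations are at most $\sigma^k$.
3. **Test.** With $x_c^k$ the candidate of lowest estimate, let
$$p^k=\Phi\left(\frac{f^k(x_s^k)-f^k(x_c^k)}{\sqrt{\sigma^k(x_s^k)^2+\sigma^k(x_c^k)^2}}\right).$$
If $p^k>\beta_u$, the iteration is *expanding* and the level drops by one. If $p^k<\beta_\ell$, it is *contracting* and the level rises by one. Otherwise it is *undecided* and the level is unchanged.
4. **Update.** The next index is $r^{k+1}=UpdateR(r^k,p^k)$, subject to condition $C_{\rm Dp}$: $r^{k+1}>r^k$ after an undecided iteration. The *incumbent* $x_*^k$ is the cached point of lowest estimate.

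The pseudo-code of [1] takes this last minimum over the candidates, while its text and proofs take it over the cache. The incumbents exhibited in Theorem 9 are minimisers in both senses. As in [1], a *refined point* is the limit of a subsequence of incumbents along which $\delta_m^k\to0$.

An *instance* makes the free choices above using only past observations. Its search is *full* if $r_s\le0$ and every cached point is re-estimated. This is the search of [1, §2.4] with plausibility threshold $\tau=0$. For $r^k\ge r_0$ it has standard deviation $\kappa\sigma^k$, where

$$\kappa=10^{\theta r_s}\in(0,1].$$

After a full search the poll evaluates only new points. An expanding iteration therefore requires a new candidate.

A *cap* is a positive nonincreasing sequence $(\bar\sigma_k)$. An instance *obeys* it if $\sigma^k\le\bar\sigma_k$ for all $k$.

The noise is realised as follows. Attach $m$ independent standard Brownian motions to each iteration, one for each point it may create, and one more to $x_*^0$. A point with motion $W$ and $u$ draws has error $W(u)/u$. Time inversion and the reflection principle give, for $a>0$,

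$$\mathbb P\Big(\inf_{u\ge u_0}W(u)/u<-a\Big)=2\Phi(-a\sqrt{u_0}).\tag{2}$$

Let $\mathcal G_k$ be generated by the entire paths attached to $x_*^0$ and to iterations $1,\dots,k$.

### 2.2 An instance with cyclic precision control

Fix a cap. Replacing $\bar\sigma_k$ by $\min(\bar\sigma_k,\sigma_{max}/2)$ does not change $\gamma$, so all indexes below are at least $r_0$. The search is full, and a new point receives one observation of standard deviation $\sigma^k$.

Every poll uses the directions $\pm ae_1,\dots,\pm ae_n$. At level $j$, put $g_j=2^{-\lceil3j/2\rceil}$ and $I_j=[2^{-j-1},2^{-j}]$. There are three kinds of step $a$.

- The *plain* step is $a=2^{-j}$.
- The *avoiding* step is the largest $a\in I_j\cap g_j\mathbb Z$ for which all candidates are new. If there is none, or if $j<2$, it is $2^{-j}$.
- The *shifting* step is the largest $a\in I_j\cap4^{-j}\mathbb Z$ for which no candidate is congruent modulo $g_j\mathbb Z^n$ to a cached point.

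Let $Q$ be one plus the number of avoiding and shifting steps taken so far, and define

$$h(Q)=2\lceil\log_2(m^2Q)\rceil+2,\qquad \alpha_k=e^{-k^2}\bar\sigma_{(k+1)^2}.$$

The *cyclic instance* repeats the following cycle.

> **Accurate stage.** At iteration $k$, take $\sigma^k\in(\alpha_k/2,\alpha_k)$. Use the plain step if the level is below $h(Q)$, and the shifting step otherwise. The stage ends at the first expanding or contracting iteration after which the level is at least the updated $h(Q)$.
>
> **Anchoring iteration.** Let $k$ be its number and $J$ its level. Put $\sigma=\bar\sigma_{k^2}$ and $s=2^{-J/2}\sigma$. Take $\sigma^k\in(s/2,s)$ and use the shifting step. The cycle ends here unless this iteration is expanding.
>
> **Relaxed stage.** At iteration $k+t$, take $\sigma^{k+t}/\sigma\in\big(1-t/J^3,\ 1-(t-1)/J^3\big)$ and use the avoiding step. The stage ends when the level returns to $J$, or after $J^2$ iterations.

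The accurate stage removes earlier errors. The anchoring iteration tries to move the centre to an unexplored translate of the coarser meshes. In the relaxed stage, noise can then enlarge the frame.

**Lemma 1 (The cyclic instance is admissible).** *The cache always meets at most $mQ$ classes modulo $2^{-h(Q)}\mathbb Z^n$, and the shifting step exists whenever it is requested. The instance obeys the cap, satisfies $C_{\rm Dp}$, and can be realised by a function $UpdateR(r,p)$.*

*Proof.* All plain steps taken so far are multiples of $2^{-h(Q)}$, so they add no class. Each other iteration adds at most $m$.

At a level $j\ge h(Q)$ the cache therefore meets at most $mQ$ classes modulo $g_j\mathbb Z^n$. Each class forbids at most $m$ residues of $a$ modulo $g_j$. The set $I_j\cap4^{-j}\mathbb Z$ contains $2^{\lfloor j/2\rfloor}>m^2Q$ residues, so the shifting step exists. All three steps lie on the mesh and within the frame.

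Since $6\le J\le k-1$, a relaxed stage is over by iteration $k^2$, and the cap is obeyed. The standard deviation decreases strictly at every transition, except on entering an anchoring iteration or a relaxed stage. Neither transition follows an undecided iteration, which gives $C_{\rm Dp}$.

Finally, the interval prescribed for $\sigma^k$ depends only on the word of past outcomes. There are countably many words, so one can pick distinct values for distinct words. Then $r^k$ determines the word and $p^k$ determines its next letter. The initial index can be made zero by translating $r_0$. ∎

### 2.3 Admissible parameter values

On a small frame, the best of $m$ noisy candidates tends to beat a centre which has just been re-estimated. The analysis requires this effect in the following form: for some $\varepsilon>0$,

$$\Phi(\varepsilon+\nu z_u)^m+\Phi(\varepsilon-z_\ell)^m+4m\sum_{q\ge1}\Phi\Big(-\varepsilon\sqrt{1+q/\kappa^2}\Big)<1,\qquad \nu=\sqrt{1+\frac{\kappa^2}{1+\kappa^2}}.\tag{3}$$

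**Lemma 2 (Parameters which satisfy the inequality).** *Condition (3) holds in each of the following cases.*

1. *$n\ge2$, $(\beta_\ell,\beta_u)=(0.15,0.85)$ and $\kappa^2=0.1$. This corresponds to the default thresholds of DpMads, its default $r_s=-5$, and the value $\theta=0.1$ of [1, Figure 2].*
2. *The thresholds and $\kappa\le1$ are arbitrary, and $n$ is large enough.*
3. *$n\ge1$, $\beta_\ell^m+\beta_u^m<1$, and $\kappa$ is small enough.*

*Proof.* In case 1, $z_\ell=z_u=1.0364\ldots$ and $\nu z_u=1.0825\ldots$ With $\varepsilon=0.9$, the left side of (3) is at most $0.9764^m+0.446^m+0.0058m$. This convex function of $m$ is below $0.98$ at $m=4$ and below $0.68$ at $m=100$.

For $m>100$, define $x>2.32$ by $\Phi(-x)=1/m$ and take $\varepsilon=x-\nu z_u$. Then $\varepsilon>1.23$, $x^2<3.54\varepsilon^2$ and $\varepsilon-z_\ell\le x-2$. The function $y\mapsto e^{y^2/2}\Phi(-y)$ decreases, so the three terms are at most

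$$e^{-1},\qquad \exp(-e^{2x-2})<e^{-10},\qquad 4\sum_{q\ge1}e^{-0.75(10q-2.54)}<0.02.$$

In case 2, take $\varepsilon^2=\frac32\log m$. The first two terms are at most $\exp(-m^{1/4-o(1)})$ and the third is $O(m^{-1/2})$.

In case 3, take $\varepsilon=\sqrt\kappa$. As $\kappa\to0$, the left side tends to $\beta_u^m+\beta_\ell^m$. ∎

## 3 Convergence analysis

The objective is locally Lipschitz with bounded level sets, and $\mathcal L=\{f\le f(x_*^0)+1\}$. The letters $c$ and $C$ denote positive constants depending only on $n,\beta_\ell,\beta_u,\kappa$ and $\varepsilon$. They may change from line to line.

The plan is to show that a cycle reaches any given target with probability $\exp(-O(1/\sigma^2))$, and that $k$ iterations contain at least a fixed power of $k$ cycles.

### 3.1 Technical lemmas

This section concerns the cyclic instance and assumes (3). Let $E_k$ be the event that every point cached by the end of iteration $k$ satisfies $|W(u)/u|\le k\alpha_k$ for all $u\ge\alpha_k^{-2}$. By (2), its complement has probability at most $4(mk+1)\Phi(-k)$. Almost surely, $E_k$ holds for all large $k$.

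**Lemma 3 (Cycles have polynomial length).** *Almost surely, all stages are finite. There is a constant $C_0$ such that, almost surely, the number $k_i$ and the level $J_i$ of the $i$-th anchoring iteration satisfy $k_i\le i^{C_0}$ and $J_i\ge2\log_2i$ for all large $i$.*

*Proof.* Constants hidden in $O(\cdot)$ may be random in this proof. Let $Q_i$ be the last value of $Q$ in the $i$-th accurate stage. As $Q_i\ge i$, the bound on $J_i$ follows from $J_i\ge h(Q_i)$.

*Shifting iterations.* In such an iteration, given the earlier observations, $f^k(x_c^k)$ is the minimum of $m$ independent normal variables of standard deviation $\sigma^k$. Let $\mu$ be their least mean and $w=\sqrt2(z_\ell+z_u)$. The undecided values form an interval of length at most $w\sigma^k$, which misses either $(-\infty,\mu-w\sigma^k)$ or $[\mu,\infty)$. The iteration is thus decided with probability at least $\min(\Phi(-w),2^{-m})$.

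In an accurate stage the shifting iterations come first, and only the last of them can be decided. Their number is therefore finite, and at most $i$ in cycle $i$ for all large $i$.

The $i$-th accurate stage starts at a level between $-J_{i-1}^2$ and $J_{i-1}+1$, and $J_i\le\max(J_{i-1}+2,h(Q_i))$. Hence $J_i\le2i+h(Q_i)$ and $Q_i=O\big(i(i+\log Q_i)^2\big)$. It follows that

$$Q_i=O(i^3),\qquad J_i=O(i),\qquad 2^{h(Q_i)}=O(i^6).$$

*Decided iterations and new points.* Consider an accurate iteration $k$ for which $E_k$ holds and $2k\alpha_k\le1$. Comparison with $x_*^0$ shows that its centre lies in $\mathcal L$, and that an expansion creates a point of $\mathcal L$. By Lemma 1, the cache holds at most $P_i=O(Q_i2^{nh(Q_i)})=O(i^{6n+3})$ points of $\mathcal L$.

The stage thus has $O(i^{6n+3})$ expansions, and hence $O(i^{6n+3})$ contractions and visited levels. A plain poll is determined by its centre and its level, so the stage creates $O(i^{12n+6})$ points. These counts would be finite even in a stage which did not end. In particular the cache has polynomial size in $i$.

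*Idle iterations.* Call an accurate iteration *idle* if it is undecided and creates no point. Consider an accurate iteration $k\ge2$ which starts with $N$ cached points, and put $\sigma_s=\kappa\sigma^k$. For every $l$ one has $\sigma^l>\alpha_l/2$ and $\alpha_{l+1}\le e^{-3}\alpha_l$. So each point has at most $\sigma_s^{-2}$ draws before the search. Given the past observations, the estimates after the search are independent normal variables with standard deviations in $[\sigma_s/2,\sigma_s]$.

Put $y=\sqrt{2\log(2N)}$. With probability at least $\frac12\Phi(-2y-3z_\ell)\ge cN^{-5}$, the estimate of least mean falls at least $(y+\frac32z_\ell)\sigma_s$ below its mean, and no other falls more than $y\sigma_s$ below its own. The centre then beats all other cached points by $\frac32z_\ell\sigma_s$. The iteration either creates a point or is contracting.

Consequently, iteration $k$ starts a run of more than $2c^{-1}N^5\log k$ idle iterations with probability at most $k^{-2}$. Almost surely this happens finitely often. All stages are therefore finite, and $k_i=O(i^C\log k_i)$. ∎

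The next four lemmas study one cycle. Fix a cube $\mathcal B$ containing the $3$-neighbourhood of $\mathcal L$, and a Lipschitz constant $L\ge1$ of $f$ on $\mathcal B$. Let $k,J,\sigma,s$ refer to the anchoring iteration, let $\hat x$ be its centre, and put $b=f(\hat x)$. *Time $t$* means iteration $k+t$. Points cached before time $0$ are *old*, and those created from time $0$ on are *young*.

The cycle is *regular* if $E_{k-1}$ holds, $\sigma\ge2^{-J/4}$, and $J$ exceeds a deterministic constant large enough for the inequalities below. That constant may depend on $L$ and on the data fixed before Lemma 7. Regularity is decided by $\mathcal G_{k-1}$. The cycle is assumed regular, and probabilities are conditional on $\mathcal G_{k-1}$.

**Lemma 4 (An anchor keeps the poll away from old points).** *From time $0$ on, old points have estimates at least $b-3s$, and $\hat x$ has estimate at most $b+s$. Also $\hat x\in\mathcal L$. There is an event of $\mathcal G_k$, of probability at least $c$, on which:*

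1. *the anchoring iteration is expanding;*
2. *its candidates always have errors at least $-\varepsilon\sigma$;*
3. *during the relaxed stage every centre is young, and no step in $g_J\mathbb Z$ leads from it to an old point.*

*Proof.* Iteration $k-1$ was accurate, so old errors stay at most $(k-1)\alpha_{k-1}\le s$ in absolute value. As $\hat x$ has the lowest estimate, every old point has true value at least $b-2s$. This proves the first two sentences.

Let $\hat y$ be the first anchoring candidate and $u_0=(\sigma^k)^{-2}$. By Brownian scaling, with probability at least $2c$ its error is at most $-(5+2z_u)s$ for all $u\in[u_0,2u_0]$. By (2), item 2 fails with probability at most $2m\Phi(-\varepsilon2^{J/2})\le c$. Take the event on which both hold.

Since $L2^{-J}\le s$, the estimate of $\hat y$ is at most $b-(4+2z_u)s$. This gives item 1. The relaxed stage adds at most $4J^2/(\kappa\sigma)^2\le u_0$ draws to $\hat y$, so $\hat y$ beats every old point throughout that stage. All centres are therefore young.

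The steps of the relaxed stage are multiples of $g_J$. Every young point is thus congruent modulo $g_J\mathbb Z^n$ to an anchoring candidate, and the shifting step ensures that no old point is. ∎

Old points no longer obstruct the poll. The next lemma handles young ones. A cached point *blocks* a step $a$ if it would be one of the candidates for that step.

**Lemma 5 (New candidates remain available).** *For each $K\ge8$ there is a level $j_*\ge2$, with $3K2^{-j_*}\le1$, having the following property. Suppose that, for every integer $D\ge0$, at most $2K2^{D/8}$ of the times $0,\dots,t$ come at or after the first time with level at most $D$. Then, for any centre and any $j\ge j_*$, the points created at these times, together with any $4m$ other points, do not block all steps in $I_j\cap g_j\mathbb Z$.*

*Proof.* A point can block only the step equal to its distance from the centre. At most $2K2^{D/8}$ times are spent at level $D$. The points created before the level first reaches $2j$ or less therefore lie within

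$$\sum_{D>2j}2K2^{D/8}2^{-D}\le CK2^{-7j/4}\le CKg_j$$

of $\hat x$. They block at most $CK$ steps. The remaining points number at most $2mK2^{j/4}+4m$. The set $I_j\cap g_j\mathbb Z$ has more than $2^{j/2-1}$ elements, which exceeds the total for large $j$. ∎

**Lemma 6 (The frame grows back from any depth).** *There are constants $\eta\in(0,\frac12]$, $K\ge8$ and $K_1$ with the following property. Let $j_*$ be given by Lemma 5, and let $j_0\in[j_*,J-2]$ satisfy $L2^{-j_0}\le\eta\sigma$. On the event of Lemma 4, with conditional probability at least $c$, the relaxed stage first reaches level $j_0$ at a time $T<J^2/2$ such that:*

1. *for every $D\ge0$, at most $K2^{D/8}$ of the times $0,\dots,T$ come at or after the first time with level at most $j_0+D$;*
2. *the young points created before $T$ lie within $3K2^{-j_0}$ of $\hat x$;*
3. *from the search of time $T$ on, all points created before $T$ have estimates at least $b-K_1\sigma$.*

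*This event belongs to $\mathcal G_{k+T-1}$.*

*Proof.* *Independent variables.* Rescale the Brownian motions of time $t\ge1$ into standard ones $B_{t,1},\dots,B_{t,m}$, so that a point with $u/(\sigma^{k+t})^2$ draws has error $\sigma^{k+t}B_{t,l}(u)/u$. These motions are independent. Put

$$a_+=\frac{\varepsilon+\eta+\nu z_u}{1-\eta},\qquad a_-=z_\ell-\frac{\varepsilon+\eta}{1-\eta},$$

and define

$$Z_t=\min_lB_{t,l}(1),\qquad X_t=\mathbf 1_{Z_t<-a_+}-\mathbf 1_{Z_t>a_-},\qquad M_t=\max_l\sup_{u\ge1}\frac{-B_{t,l}(u)}u,$$

$$N_t=\#\Big\{q\ge1:\ \min_l\inf_{u\ge1+q/\kappa^2}B_{t,l}(u)/u<-\varepsilon\Big\}.$$

After more than $N_t$ relaxed searches, a point created at time $t$ has error at least $-\varepsilon\sigma$ for ever. By (2), $M_t$ and $N_t$ have exponentially small tails, and

$$\mathbb E[X_t-2N_t]\ge1-\Phi(a_+)^m-\Phi(-a_-)^m-4m\sum_{q\ge1}\Phi\Big(-\varepsilon\sqrt{1+q/\kappa^2}\Big).$$

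By (3), one can fix $\eta$ so small that $v=\mathbb E[X_t-2N_t]>0$. For large $J$, the relaxed standard deviations lie in $[(1-\eta)\sigma,\sigma]$.

*Stopping rule.* Let $d_t$ be the level at time $t$ minus $j_0$, and let $K_0$ be a constant chosen below. Let $T$ be the first $t\ge1$ at which one of the following occurs:

- (a) $d_t=0$;
- (b) $d_t>d_1$;
- (c) $t\ge2$ and $\max(M_{t-1},N_{t-1})>d_{t-1}/2+K_0$;
- (d) item 1 fails with $t$ in place of $T$;
- (e) $t\ge J^2/2$.

Whether $T\le t$ is decided by $\mathcal G_{k+t-1}$. At each time $1\le t<T$ the relaxed stage is running, and all candidates are new by Lemmas 4 and 5. All young points lie within $\sum_DK2^{D/8}2^{-j_0-D}\le3K2^{-j_0}\le1$ of $\hat x$. In particular, the true value of a candidate exceeds that of the centre by at most $\eta\sigma$.

*Drift.* Put $R_1=0$, $R_{t+1}=\max(R_t-1,N_t)$ and $G_t=d_t+2R_t$. Then

$$G_{t+1}\le G_t-(X_t-2N_t)\qquad\text{for }1\le t<T.\tag{4}$$

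To see this, suppose first that $R_t=0$. The centre has error at least $-\varepsilon\sigma$, so the estimate of the best candidate exceeds that of the centre by at most $(\varepsilon+\eta)\sigma+\sigma^{k+t}Z_t$. The centre has been re-estimated at least once, so the denominator of the test lies in $[\sigma^{k+t},\nu\sigma]$. The iteration is therefore expanding if $Z_t<-a_+$, and it is not contracting if $Z_t\le a_-$. Thus $d_{t+1}\le d_t-X_t$ and $R_{t+1}=N_t$.

If $R_t\ge1$, then $d_{t+1}\le d_t+2-X_t$ and $R_{t+1}\le R_t-1+N_t$. This proves (4).

For $1\le t'<t<T$ one has $N_{t'}\le d_{t'}/2+K_0$ and $d_{t'}\le d_t+t-t'$. It follows that $R_t\le d_t/2+K_0+1$, and so $G_t\le2d_t+2K_0+2$.

Let $\tau_D$ be the first $t\ge1$ with $d_t\le D$. By (4), $G_{t\wedge T}+v(t\wedge T)$ is a nonnegative supermartingale for the filtration $(\mathcal G_{k+t-1})_t$. Optional stopping gives

$$\mathbb E[(T-\tau_D)^+]\le H_D:=(2D+2K_0+2)/v.\tag{5}$$

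*Probability of arrival.* The variables $X_t-2N_t$ are independent and identically distributed, with positive mean. All their partial sums are therefore nonnegative with some probability $c_0>0$. On that event, (4) gives $d_t\le G_t\le d_1$ for $t\le T$, which excludes (b).

By (5), the expected number of times $1\le t<T$ with $d_t=D$ is at most $H_D$. A union bound for (c), and Markov's inequality for (d) and (e), bound the probabilities that these occur at $T$ by

$$\sum_{D\ge0}H_D\,\mathbb P\big(\max(M_1,N_1)>D/2+K_0\big),\qquad \sum_{D\ge0}\frac{H_D+2}{K2^{D/8}},\qquad \frac{2(H_J+1)}{J^2}.$$

Choose $K_0$, then $K$, then the lower bound on $J$, so that each is at most $c_0/6$. With probability at least $c_0/2$, only (a) occurs at $T$. Items 1 and 2 then hold.

For item 3, consider a point created at time $t\ge1$. If $d_t>2K_0$, its age at time $T$ is at least $d_t>N_t$, so its error stays at least $-\varepsilon\sigma$. Otherwise $M_t\le2K_0$, and its error stays at least $-2K_0\sigma$. Its true value is at least $b-3K\sigma$. Together with Lemma 4, this gives item 3 with $K_1=3K+2K_0+\varepsilon+3$. ∎

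From level $j_0$ on, the variations of $f$ over a frame may exceed the noise, and further moves rely on large errors. Fix $j_1\ge j_*$, and a target $\bar x$ whose $3$-neighbourhood lies in $\mathcal B$. Put

$$j_0=\max\big(j_1+1,\ \lceil\log_2(L/(\eta\sigma))\rceil\big).\tag{6}$$

In a regular cycle $j_0\le J-2$.

A *move* is an iteration in which a designated candidate becomes both the incumbent and the next centre. An *itinerary* starts at time $T$ with $j_0-j_1$ expanding moves, all along $e_1$ or all along $-e_1$. It may then continue with a *walk* at level $j_1$: while some coordinate of the centre differs from that of $\bar x$ by more than $2^{-j_1}$, an undecided move takes the first such coordinate towards $\bar x$. All candidates of an itinerary lie in $\mathcal B$. The number of moves in a walk is bounded in terms of $j_1$ and $\mathcal B$.

**Lemma 7 (Probability of an itinerary).** *On the event of Lemma 6, an itinerary of at most $I\le J^2/2$ moves is followed with conditional probability at least $\exp(-C4^I)$.*

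*Proof.* First, all candidates along an itinerary are new. The expanding moves add at most $D+1\le K2^{D/8}$ to the count of Lemma 5, so its hypothesis holds up to the last of them.

During the walk each coordinate is monotone, and each step is at least $2^{-j_1-1}$. A centre used five or more walk moves earlier is at $\ell_1$-distance more than $2\cdot2^{-j_1}$ from the current one, so its candidates cannot block. At most $4m$ points of the walk can therefore block, and Lemmas 4 and 5 apply.

Put $A_i=2^{i-1}\max(K_1,12K+8)\,\sigma$. The candidates of move $i$ lie within $(3K+2^i)2^{-j_0}$ of $\hat x$, so their true values are within $A_i/4$ of $b$. The following invariant is maintained: from the search of move $i$ on, all earlier points have estimates at least $b-A_i$. For $i=1$ this is Lemma 6.

Under the invariant, the estimate $\phi$ of the centre lies in $[b-A_i,b+s]$. Put $\omega=\min(1,z_u/2)$ and impose the following on the new points.

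- The first estimate of the designated candidate lies in $(\phi-(2z_u+1)\sigma,\ \phi-2z_u\sigma)$ for an expanding move, and in $(\phi-\omega\sigma,\ \phi)$ for an undecided move. Its estimate after the next search lies in $(b-A_i-\sigma,\ b-A_i)$.
- For every other candidate, both estimates lie in $(b+A_i,\ b+A_i+\sigma)$.
- For all larger numbers of draws, all these points have estimates at least $b-2A_i$.

These conditions produce the intended move and restore the invariant.

In terms of a candidate's rescaled motion $B$, the first two conditions confine $B(1)$ and $B(u_1)$ to intervals of length at least $\omega$, within $CA_i/\sigma$ of the origin. Here $u_1\in[2,1+4/\kappa^2]$ is determined by the past and the intended outcome. This has probability at least $\exp(-CA_i^2/\sigma^2)$.

Given these two values, the third condition asks a Brownian motion with drift at least $1$, started at height at least $1$, to stay nonnegative. This has probability at least $1-e^{-2}$. Multiplying over the $m$ candidates and over the moves gives the result, since $\sum_{i\le I}A_i^2/\sigma^2\le C4^I$. ∎

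### 3.2 Convergence theorems

Recall that $\gamma=\limsup_k\bar\sigma_k\sqrt{2\log k}$. The first theorem applies to all instances of Section 2.1 and does not use (3).

**Theorem 8 (A logarithmic number of draws keeps every instance bounded).** *Let $f$ be locally Lipschitz with bounded level sets. If an instance obeys a cap with $\gamma<\infty$, then the set of all evaluated points is almost surely bounded. If moreover the search is full, and $f_\infty$ is the infimum of $f$ on that set, then almost surely*

$$f_\infty\le\liminf_kf(x_*^k)\le\limsup_kf(x_*^k)\le f_\infty+\gamma.$$

*Proof.* Let $a>\gamma$. A positive basis has at most $m$ elements, and $\sum_k\Phi(-a/\bar\sigma_k)<\infty$. By (2) and the Borel–Cantelli lemma, all but finitely many points always have errors in $[-a,a]$. Each exceptional point has bounded errors. So some finite random $E$ bounds all errors.

Comparison with $x_*^0$ puts every centre in $\{f\le f(x_*^0)+2E\}$. The best candidate of an expanding iteration then lies in $\{f\le f(x_*^0)+4E\}$. When $\delta_p^k\ge1$, every candidate is at distance exactly $\delta_p^k$ from the centre. Frames larger than both $1$ and the diameter of the latter set therefore cannot expand. The frames and the centres are bounded, and so is the cache.

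With a full search, the error of each fixed point tends to zero. For any evaluated $y$ and all large $k$,

$$f(x_*^k)\le f^k(x_*^k)+a\le f^k(y)+a,$$

and $f^k(y)\to f(y)$. Taking the infimum over $y$ and letting $a$ decrease to $\gamma$ gives the upper bound. The lower bound is immediate. ∎

**Theorem 9 (Without it, every point can be a refined point).** *Assume (3), and run the cyclic instance of a given cap, from any starting point, on any locally Lipschitz $f$ with bounded level sets.*

1. *If $\gamma=\infty$, then almost surely every point of $\mathbb R^n$ is a refined point. In particular, the incumbents are unbounded.*
2. *If $\gamma>0$, then almost surely the incumbents do not converge. If $f$ is also strictly convex, the values $f(x_*^k)$ almost surely do not converge either.*

*Proof.* Let $\sigma_i=\bar\sigma_{k_i^2}$ be the value of $\sigma$ in cycle $i$. The first step is to show that, almost surely,

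$$\sum_{i\text{ regular}}\exp(-\lambda/\sigma_i^2)=\infty\qquad\text{whenever }0<\lambda<\frac{\gamma^2}{4C_0}.\tag{7}$$

Pick $0<\gamma'<\gamma$ with $\lambda<\gamma'^2/(4C_0)$. Infinitely many integers $N$ satisfy $\bar\sigma_N^2\ge\gamma'^2/(2\log N)$. For such an $N$, consider the cycles with $\frac12N^{1/(2C_0)}\le i\le N^{1/(2C_0)}$.

When $N$ is large, Lemma 3 gives $k_i^2\le N$, so $\sigma_i\ge\bar\sigma_N\ge i^{-1/2}\ge2^{-J_i/4}$. These cycles are therefore regular. They contribute at least $\frac13N^{1/(2C_0)-2\lambda/\gamma'^2}$ to the sum. This tends to infinity, which proves (7).

Lévy's extension of the Borel–Cantelli lemma [14, §12.15] states that events $F_i\in\mathcal H_{i+1}$, for a filtration $(\mathcal H_i)$, almost surely occur infinitely often on the event $\sum_i\mathbb P(F_i\mid\mathcal H_i)=\infty$. It is applied with $\mathcal H_i=\mathcal G_{k_i-1}$.

*Item 1.* Fix $\bar x\in\mathbb Q^n$ and $j_1\ge j_*$, choose $\mathcal B$ accordingly, and consider the itinerary with a walk. It has $j_0+O(1)$ moves, and $4^{j_0}=O(1/\sigma_i^2)$ by (6). By Lemmas 4, 6 and 7, a regular cycle follows it with conditional probability at least $c\exp(-\lambda/\sigma_i^2)$, for a finite $\lambda$ independent of $i$.

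By (7), infinitely many cycles do so. Each produces an incumbent within $2^{-j_1}$ of $\bar x$, at an iteration of level at least $j_1$. Almost surely this holds for all the countably many pairs $(\bar x,j_1)$. Letting $\bar x\to x$ and $j_1\to\infty$ shows that every $x\in\mathbb R^n$ is a refined point.

*Item 2.* By item 1, one may assume $\gamma<\infty$, so that $\sigma_i\to0$. Fix $\mathcal B$ and consider an itinerary without a walk. For large $i$, the second term determines $j_0$ in (6). The itinerary then has conditional probability at least

$$c\exp(-CL^24^{-j_1}/\sigma_i^2).$$

Fix $j_1$ so large that (7) applies. Infinitely many cycles follow the itinerary. In each of them, the incumbent at time $0$ is $\hat x+o(1)$, and the last incumbent of the itinerary is $\hat x\pm\Delta e_1+o(1)$, where $\Delta_0\le\Delta\le4\Delta_0$ and $\Delta_0=2^{-j_1-2}$. So the incumbents do not converge.

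If $f$ is strictly convex, the continuous function $x\mapsto\max_\pm f(x\pm\Delta_0e_1)-f(x)$ has a positive minimum $\mu$ on $\mathcal L$. In each cycle, choose the sign which attains the maximum at $\hat x$. Convexity gives $f(\hat x\pm\Delta e_1)\ge f(\hat x)+\mu$, so the values do not converge. ∎

The same threshold separates local from global behaviour.

**Corollary 10 (Global optimization is possible exactly above the threshold).** *Assume (3) and fix a cap. The following are equivalent.*

1. *$\gamma=\infty$.*
2. *Some instance obeying the cap satisfies $\liminf_kf(x_*^k)=\min f$ almost surely, for every starting point and every locally Lipschitz $f$ with bounded level sets.*

*When $\gamma=\infty$, the cyclic instance almost surely satisfies $f(x_*^k)\to\min f$ along its accurate iterations.*

*Proof.* If $\gamma=\infty$, the cache of the cyclic instance becomes dense by Theorem 9. At an accurate iteration for which $E_k$ holds, $f(x_*^k)$ is within $2k\alpha_k$ of the least true value in the cache. This proves the last sentence, and hence item 2.

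Suppose $\gamma<\infty$ and run any instance obeying the cap on $f_0(x)=\|x-x_*^0\|$. By Theorem 8, for some $R$ the run stays within distance $R$ of $x_*^0$ with probability at least $1/2$. Take $y$ at distance $2R+1$ from $x_*^0$, and put $f(x)=\min(f_0(x),\|x-y\|-1)$.

The functions $f$ and $f_0$ agree on that ball. With the same noise, the two runs coincide with probability at least $1/2$. On this event $f(x_*^k)\ge0$ for all $k$, whereas $\min f=-1$. ∎

## 4 Discussion

Under (3), a cap guarantees bounded incumbents for all instances if and only if it forces at least a constant multiple of $\log k$ draws per new point. For a nondecreasing floor $\underline r_k$ on the precision index, this reads

$$\underline r_k\ \ge\ \frac1{2\theta}\log_{10}\log k-O(1).$$

Adding such a floor to $UpdateR$ repairs [1, Theorem 3.7]. No convexity or growth assumption on a locally Lipschitz $f$ can replace it, since Theorem 9 applies even to a strongly convex quadratic started at its minimiser. It also applies to the Norm2 problem of [1]. With a full search, a cap guarantees convergence of $f(x_*^k)$ for all instances and objectives exactly when $\gamma=0$.

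The proof in [1] writes the probability that one point beats all others as a product of pairwise probabilities. These comparisons share an estimate, so they are not independent. The resulting bound does not depend on the size of the cache. Yet, among sufficiently many equally poor points estimated at a fixed precision, one beats the starting point with probability close to one.

The existence of one Clarke stationary refined point, asserted in [1, Theorem 3.9], is not contradicted, because the global minimisers are among the refined points of the example. That statement cannot be extended to all refined points under $C_{\rm Dp}$ alone.

The cyclic instance is a worst-case construction. Its relaxed stages raise the precision by small increments, as $C_{\rm Dp}$ allows, and its steps depend on the cache. Its directions are axis-parallel, which [1, Theorem 3.7] permits, and its search uses $\tau=0$ rather than the default $\tau=0.25$. The results do not decide whether the default implementations of DpMads and of its monotonic variant MpMads have bounded incumbents. They also leave open whether the constant $\gamma$ in the value bound of Theorem 8 is attained.
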